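# Sharp Infeasibility Bounds for Composite-Step Trust-Region Real-Time Optimization with Convex Mismatched Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The composite-step trust-region method for real-time optimization gives a fraction $\xi$ of the radius to a step that reduces infeasibility. Its convergence theory excludes plants with infeasible stationary points. This paper determines how infeasible the method can leave the plant when that assumption is dropped. We assume that the model constraints are convex, the plant-model mismatch has curvature at most $\delta$, the initial infeasibility is at most $c_0$, and a feasible input lies within distance $R$. We take $\delta R^2\le c_0$, and $R$ at least a constant multiple of the radius cap (of the initial radius if there is no cap). Over such problems in all dimensions, the worst-case infeasibility of the best iterate has exact order $c_0^{1-\xi}(\delta R^2)^{\xi}$ when the radius is capped. Without a cap, it has order $\delta R^2$ if and only if $\xi\gamma_2>1$, where $\gamma_2$ is the radius expansion factor. For $\xi\gamma_2<1$ we find the exact exponent. An explicit schedule for $\xi$ restores the order $\delta R^2$ with or without a cap.

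**Keywords:** trust region, real-time optimization, composite step, infeasible stationary point, worst-case analysis

## 1 | INTRODUCTION

Real-time optimization (RTO) steers a plant by repeatedly optimizing an imperfect model. Modifier adaptation [10] corrects the values and gradients of the model at the current input, and convex models are often preferred [8]. The remaining error is of second order and can be controlled by a trust region.

Zhang, Li, Wang and Shao [15] handle constraints in this setting by a composite step, an idea from nonlinear programming [3, 5, 11, 13]. A normal step minimizes the model infeasibility within a fraction $\xi$ of the radius. A tangential step then lowers the cost without increasing that infeasibility. Their convergence theorem holds for every $\xi\in(0,1)$. Its assumption A4 requires a direction that uniformly decreases all violated plant constraints at every input. This is global information about an unknown plant, and it rules out getting stuck at an infeasible point.

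We ask what remains true without A4. Suppose that a feasible input lies within distance $R$ and that the mismatch has curvature $\delta$. The first model misjudges that input by only $O(\delta R^2)$. If the models are convex, does the method reduce the infeasibility to this level?

Two lines of earlier work are closest to this question. (1) Composite-step theory without regularity assumptions allows convergence to stationary points of the infeasibility [2], but does not say how infeasible they are. (2) Normal steps alone, on an exactly known convex function, form the ball-proximal iteration [4, 9]. It moves closer to every minimizer at each step and terminates once the squared radii sum to $R^2$ [9, Theorem 8.1]. Sharper bounds appear in [14], and [1] allows iterates to deviate from the ball minimizer by a fraction of the radius. We know of no result that quantifies how tangential steps affect the infeasibility attainable on a nonconvex plant.

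The answer to the question is negative in general. Tangential steps can carry the input far from the feasible set while every trust-region ratio equals one, until the method stalls. The table gives the exact order of the worst-case infeasibility of the best iterate. It assumes convex model constraints, $\delta R^2\le c_0$, and $R$ large enough relative to the cap or, without a cap, to the initial radius. The number of inputs is unrestricted.

| Parameters | Worst-case infeasibility |
|---|---|
| Constant $\xi$, capped radius | $c_0^{1-\xi}(\delta R^2)^{\xi}$ |
| Constant $\xi$, no cap, $\xi\gamma_2<1$ | $c_0^{1-\alpha}(\delta R^2)^{\alpha}$, with $\alpha\in(\xi,1)$ given by Eq. (16) |
| Constant $\xi$, no cap, $\xi\gamma_2>1$ | $\delta R^2$ |
| Scheduled $\xi_k$ (Algorithm 2), any cap | $\delta R^2$ |

At $\xi\gamma_2=1$, no bound independent of $c_0$ exists. The values $\xi=0.5$ and $\gamma_2=2$ used in [15] lie exactly on this boundary.

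Section 2 recalls the method, and Section 3 introduces the schedule. Section 4 proves the bounds, Section 5 evaluates them for specific tunings, and Section 6 concludes.

## 2 | PRELIMINARIES

### 2.1 | Model-based real-time optimization

The plant problem is

$$\min_{u\in\mathbb R^{n_u}}\ \phi_p(u)\quad \text{s.t.}\quad g_p(u)\le 0. \tag{1}$$

At iteration $k$, the model functions $\phi_{m,k}$ and $g_{m,k}$ match the plant values and gradients at $u_k$. All norms are Euclidean. The plant infeasibility and merit function are

$$c_p(u)=\|\max(g_p(u),0)\|,\qquad f_p(u,\sigma)=\phi_p(u)+\sigma c_p(u). \tag{2}$$

The functions $c_{m,k}$ and $f_{m,k}$ are defined in the same way from the model.

### 2.2 | The composite-step method

**Algorithm 1: Composite-Step Trust-Region Method [15]**

**Step 0: Initialization.** Select $u_0$, radii $0<\Delta_0\le\Delta_{\max}\le\infty$, and constants $0<\eta_1\le\eta_2<1$, $0<\gamma_1<1<\gamma_2$, $0<\xi<1$. Put $\xi_k=\xi$ for all $k$.

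**Step 1: Model adaptation.** Build $\phi_{m,k}$ and $g_{m,k}$.

**Step 2: Normal step.** Compute the level

$$\ell_k=\min\{c_{m,k}(u_k+n):\ \|n\|\le\xi_k\Delta_k\}. \tag{3}$$

**Step 3: Tangential step.** Compute the overall step

$$s_k\in\arg\min\{\phi_{m,k}(u_k+s):\ c_{m,k}(u_k+s)\le\ell_k,\ \|s\|\le\Delta_k\}. \tag{4}$$

**Step 4: Acceptance.** With a penalty coefficient $\sigma_k>0$, compute

$$\rho_k=\frac{f_p(u_k,\sigma_k)-f_p(u_k+s_k,\sigma_k)}{f_{m,k}(u_k,\sigma_k)-f_{m,k}(u_k+s_k,\sigma_k)}. \tag{5}$$

Set $u_{k+1}=u_k+s_k$ if $\rho_k>\eta_1$, and $u_{k+1}=u_k$ otherwise.

**Step 5: Radius update.** Set $\Delta_{k+1}=\min(\gamma_2\Delta_k,\Delta_{\max})$ if $\rho_k>\eta_2$, $\Delta_{k+1}=\gamma_1\Delta_k$ if $\rho_k<\eta_1$, and $\Delta_{k+1}=\Delta_k$ otherwise. Increase $k$ and return to Step 1.

The cap is finite in [15], and we also allow $\Delta_{\max}=\infty$. If the denominator in Eq. (5) vanishes, we set $\rho_k=1$ when the numerator vanishes too, and $\rho_k=0$ otherwise. Throughout, we write

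$$\gamma=\gamma_2,\qquad \tau_k=\sqrt{1-\xi_k^2},\qquad \bar\Delta_k=\min(\gamma^k\Delta_0,\Delta_{\max}). \tag{6}$$

We always have $\Delta_k\le\bar\Delta_k$, with equality if all earlier ratios exceed $\eta_2$.

## 3 | SCHEDULED COMPOSITE-STEP FRAMEWORK

### 3.1 | Algorithm description

**Algorithm 2: Composite-Step Method with Scheduled Normal Radius**

Select $0<\theta<1$ and run Algorithm 1 with

$$V_0=\Delta_0^2,\qquad V_{k+1}=V_k+\bar\Delta_k^2,\qquad \xi_k^2=1-\theta^2\,\frac{\bar\Delta_k^2}{V_{k+1}}. \tag{7}$$

For $\Delta_0=\Delta_{\max}$, this reads $\xi_k^2=1-\theta^2/(k+2)$. The normalization by accumulated squares resembles that of adaptive gradient methods [7].

### 3.2 | Implementation issues

The schedule needs no knowledge of $R$, $\delta$ or $c_0$, and no extra plant measurements. When $\ell_k=0$, problem (4) still minimizes the cost over all model-feasible points in the trust region. The KKT convergence theorem of [15] concerns constant $\xi$, and we do not extend it to the schedule here.

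## 4 | WORST-CASE INFEASIBILITY

Let $z$ be a feasible input and put $r_k=\|u_k-z\|$. In outline, a convex model guarantees progress while $c_p(u_k)$ is large compared with $\delta r_k^2$. The distance $r_k$ may grow during this progress. The exponents in the table come from the fastest possible growth of the distance per unit of infeasibility reduction.

### 4.1 | Proof structure

Section 4.2.1 states the assumptions. Section 4.2.2 bounds the growth of the distance in one iteration. Section 4.2.3 constructs plants that realize this growth and then trap the iterates. Section 4.2.4 treats general sequences $\xi_k$ and Algorithm 2, and Section 4.2.5 treats constant $\xi$. Unless stated otherwise, $\xi_k\in(0,1)$ is any sequence fixed in advance.

### 4.2 | Bounds for the composite-step method

#### 4.2.1 | Assumptions

**B1-Convex model constraints.** All plant and model functions are twice continuously differentiable. Each component of $g_{m,k}$ is convex. Problems (3) and (4) are solved globally.

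**B2-Mismatch.** For all $k$ and $u$,

$$\|g_p(u)-g_{m,k}(u)\|+\sigma_k^{-1}|\phi_p(u)-\phi_{m,k}(u)|\le\tfrac{\delta}{2}\|u-u_k\|^2. \tag{8}$$

**B3-Penalty coefficient.** Whenever $P_k:=c_{m,k}(u_k)-c_{m,k}(u_k+s_k)$ is positive, the denominator in Eq. (5) is at least $\sigma_kP_k/4$.

**B4-Starting point.** We have $c_p(u_0)\le c_0$, and some $z$ satisfies $g_p(z)\le0$ and $\|u_0-z\|\le R$.

**Remark 1: Scope.** The plant may be nonconvex, and no constraint qualification is assumed. B1 makes $c_{m,k}$ convex. The adaptive penalty rule in Eq. (74) of [15] enforces B3.

**Definition 1: Worst-case infeasibility.** For fixed algorithm parameters,

$$E(\delta,R,c_0)=\sup\ \inf_{k\ge0}c_p(u_k), \tag{9}$$

where the supremum is over all dimensions, problems and runs satisfying B1–B4.

**Remark 2: Elementary properties.** The function $E$ is nondecreasing in each argument. Multiplying the constraints by $\lambda>0$ and dividing $\sigma_k$ by $\lambda$ leaves a run unchanged, so $E(\lambda\delta,R,\lambda c_0)=\lambda E(\delta,R,c_0)$.

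Moreover, $E\ge\delta R^2/2$ if $\delta R^2\le c_0$. To see this, take one input, the exactly modeled cost $u^2$, the constraint $g_p(u)=\delta(R^2-u^2)/2$, and its linearization as the model. The run from $u_0=0$ never moves.

**Definition 2: Drift recursion.** Put $R_0=R$. As long as $R_k>\xi_k\bar\Delta_k$, put

$$R_{k+1}=\sqrt{R_k^2-\xi_k^2\bar\Delta_k^2}+\tau_k\bar\Delta_k. \tag{10}$$

Let $N^*(R)=1+\min\{k:R_k\le\xi_k\bar\Delta_k\}$, with $N^*(R)=\infty$ if there is no such $k$. The right-hand side of Eq. (10) is increasing in $R_k$.

#### 4.2.2 | Drift due to the tangential step

**Lemma 1 (one composite step)** *Let $c:\mathbb R^{n_u}\to\mathbb R$ be convex, $0<\xi<1$, $\tau=\sqrt{1-\xi^2}$, and $\ell=\min_{\|n\|\le\xi\Delta}c(u+n)$. Suppose that $c(z)<\ell$, $c(u+s)\le\ell$ and $\|s\|\le\Delta$. Put $r=\|u-z\|$. Then there is $a\in(\xi\Delta,r]$ such that, with $b=\sqrt{r^2-a^2}$ and $q=1-\xi\Delta/a$,*

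$$\ell\le q\,c(u)+(1-q)\,c(z), \tag{11}$$

$$\|u+s-z\|^2\le(qa)^2+(b+\tau\Delta)^2\le\Big(\sqrt{r^2-\xi^2\Delta^2}+\tau\Delta\Big)^2. \tag{12}$$

**Proof** A minimizer of $c$ over the small ball is not a global minimizer. By the optimality condition, it has the form $u+\xi\Delta e$ with $\|e\|=1$, and $-\lambda e$ is a subgradient there for some $\lambda>0$. Thus, for all $x$,

$$c(x)\ge\ell-\lambda\big(e^T(x-u)-\xi\Delta\big). \tag{13}$$

Put $a=e^T(z-u)$. Taking $x=z$ gives $a>\xi\Delta$. Taking $x=u+s$ gives $e^Ts\ge\xi\Delta$, so the component of $s$ orthogonal to $e$ has length at most $\tau\Delta$. Hence

$$\|u+s-z\|^2\le r^2+\Delta^2-2a\xi\Delta+2b\tau\Delta=(qa)^2+(b+\tau\Delta)^2.$$

For fixed $r$, the middle expression decreases in $a$. Its value at $a=\xi\Delta$ is the right-hand side of Eq. (12). Finally, adding Eq. (13) at $x=u$ and $x=z$ with weights $q$ and $1-q$ gives Eq. (11). □

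Since $\xi\Delta=(1-q)a$, the vector $(qa,\,b+\tau\Delta)^T$ equals $Q(q)(a,b)^T$, where

$$Q(q)=\begin{pmatrix}q&0\\(1-q)\tau/\xi&1\end{pmatrix}. \tag{14}$$

**Lemma 2 (growth function)** *Put $\nu=2\xi/(1-\xi)$ and $\Gamma(t)=\log\|Q(e^{-t})\|$ for $t\ge0$. Then $\Gamma$ is strictly concave, $\Gamma'>0$, and*

$$\Gamma(t)\le\min\{t/\nu,\ \log(1/\xi)\}. \tag{15}$$

*If $\gamma>1$ and $\xi\gamma<1$, define*

$$q_*=\frac{\gamma(1-\xi\gamma)}{\gamma-\xi},\qquad \alpha=\frac{\log(1/q_*)}{\log(\gamma^2/q_*)}. \tag{16}$$

*Then $0<q_*<1$, $\|Q(q_*)\|=\gamma$, and $\xi<\alpha<1$.*

**Proof** The singular values of $Q(q)$ have product $q$. Their squares sum to $1+q^2+(1-q)^2\tau^2/\xi^2$. Therefore $x=\|Q(q)\|$ is the unique positive solution of $x-q/x=(1-q)/\xi$. This gives

$$\Gamma(t)=\operatorname{arsinh}\frac{\sinh(t/2)}{\xi}-\frac t2,\qquad 2\Gamma'(t)=\Big(1-\frac{\tau^2}{\cosh^2(t/2)}\Big)^{-1/2}-1.$$

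The derivative is positive and strictly decreasing. Also $\Gamma(0)=0$, $\Gamma'(0)=1/\nu$ and $\Gamma(\infty)=\log(1/\xi)$, which proves Eq. (15).

Setting $x=\gamma$ and solving for $q$ gives $q_*$, which lies in $(0,1)$ because $1<\gamma<1/\xi$. Strict concavity yields $\log(1/q_*)>\nu\log\gamma$, so $1>\alpha>\nu/(\nu+2)=\xi$. □

The next lemma transfers these estimates to the plant.

**Lemma 3 (one iteration under mismatch)** *Suppose that B1–B4 hold, $\max(r_k,\Delta_k)\le L$, and*

$$c_p(u_k)>\varepsilon\ge\frac{3\delta L^2}{\xi_k(1-\eta_2)}. \tag{17}$$

*Then $\rho_k>\eta_2$. If also $c_p(u_{k+1})>\varepsilon$, then*

$$r_k>\xi_k\Delta_k,\qquad r_{k+1}\le\sqrt{r_k^2-\xi_k^2\Delta_k^2}+\tau_k\Delta_k, \tag{18}$$

*and there is $q_k=e^{-t_k}\in(0,\,1-\xi_k\Delta_k/L]$ such that, with $\Gamma$ defined from $\xi_k$,*

$$c_p(u_{k+1})-\tfrac\varepsilon2\le q_k\big(c_p(u_k)-\tfrac\varepsilon2\big),\qquad r_{k+1}\le e^{\Gamma(t_k)}r_k. \tag{19}$$

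**Proof** By B2, $c_{m,k}(u_k)=c_p(u_k)$ and $c_{m,k}(z)\le\delta L^2/2\le\varepsilon/6$. The step $(\xi_k\Delta_k/L)(z-u_k)$ is allowed in problem (3). Convexity therefore gives

$$P_k\ge c_p(u_k)-\ell_k>\frac{\xi_k\Delta_k}{L}\cdot\frac{5\varepsilon}{6}\ge\frac{2\delta\Delta_k^2}{1-\eta_2}.$$

By B2 and B3, $|\rho_k-1|\le2\delta\Delta_k^2/P_k<1-\eta_2$. The step is accepted, and

$$c_p(u_{k+1})\le\ell_k+\delta\Delta_k^2/2\le\ell_k+\varepsilon/6.$$

If $c_p(u_{k+1})>\varepsilon$, then $\ell_k>c_{m,k}(z)$, so Lemma 1 applies. It gives Eq. (18), the range of $q_k$, and the second inequality in Eq. (19). Since $\Delta_k\le(1-q_k)L/\xi_k$ and $\Delta_k\le L$, we have $\delta\Delta_k^2/2\le(1-q_k)\varepsilon/6$. Equation (11) now yields

$$c_p(u_{k+1})\le q_kc_p(u_k)+(1-q_k)\varepsilon/3,$$

which implies the first inequality in Eq. (19). □

#### 4.2.3 | Worst-case plants

We first show that one fixed linear cost can produce the extremal drift at every step.

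**Definition 3: Admissible sequence.** Given $a_0,\dots,a_{N-1}$, put $r_0=R$, $H_0=1$, and

$$\begin{aligned}b_k&=\sqrt{r_k^2-a_k^2},& q_k&=1-\xi_k\bar\Delta_k/a_k,\\ r_{k+1}^2&=(q_ka_k)^2+(b_k+\tau_k\bar\Delta_k)^2,& H_{k+1}&=q_kH_k.\end{aligned} \tag{20}$$

The sequence is *admissible* if $\xi_k\bar\Delta_k<a_k<r_k$ for all $k<N$, and $a_k>q_{k-1}a_{k-1}$ for $1\le k<N$. In the lower-bound arguments, $r_k$ and $q_k$ denote these prescribed numbers.

We write $u[j]$ for the $j$th coordinate of $u$, and $h/w$ for the vector with coordinates $h/w_j$.

**Lemma 4 (realization by a convex plant)** *For every admissible sequence there are positive vectors $v,w\in\mathbb R^{N+1}$ with $\|v\|=R$, and smooth convex scalar functions $g_\beta$, $\beta>0$, with the following properties.*

*(i) We have $g_\beta(0)=0$ and $g_\beta(v)\le1$. For every $h$, the unique minimizer of $-v^Tu$ on $\{g_\beta\le h\}$ is $h/w$.*

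*(ii) The run from $u_0=v$ with cost $-v^Tu$, constraint $g_\beta\le0$ and an exact model is unique. It accepts every step and has $\Delta_k=\bar\Delta_k$. As $\beta\to\infty$,*

$$\|u_k\|\to r_k,\quad g_\beta(u_k)\to H_k\quad(k\le N),\qquad \ell_k\to H_{k+1}\quad(k<N),\qquad u_N\to H_N/w.$$

**Proof** Put $a_N=r_N$ and $b_N=0$. Define

$$d_0=a_0,\quad d_{k+1}=\sqrt{a_{k+1}^2-q_k^2a_k^2},\qquad T_0=1,\quad T_{k+1}=T_k\,\frac{b_k+\tau_k\bar\Delta_k}{b_k}.$$

For $0\le j\le N$, put $v_j=d_j/T_j$ and $w_j=H_j/d_j$. Let $G(u)=\max_jw_ju[j]$, and define points $x_0,\dots,x_N$ by

$$x_k[j]=H_k/w_j\quad(j\le k),\qquad x_k[j]=T_kv_j\quad(j\ge k). \tag{21}$$

Both formulas give $d_k$ at $j=k$. We have $x_0=v$ and $x_N=H_N/w$. For $j>k$, we have $w_jx_k[j]=H_jT_k/T_j<H_{k+1}$. Hence $G(x_k)=H_k$.

At stage $k$, call the coordinates $j\le k$ the head and the others the tail. The head of $x_k$ has norm $a_k$, by induction and the definition of $d_{k+1}$. The tail has norm $b_k$, by backward induction and the identity $d_{k+1}^2+b_{k+1}^2=(b_k+\tau_k\bar\Delta_k)^2$. Passing from $x_k$ to $x_{k+1}$ multiplies the head by $q_k$, which is a displacement of length $\xi_k\bar\Delta_k$. It moves the tail a distance $\tau_k\bar\Delta_k$ along the tail of $v$.

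We claim that this is the composite step for the constraint $G$. If $G(x)\le H<H_k$, then

$$x[j]-x_k[j]\le-(1-H/H_k)\,x_k[j]\qquad(j\le k). \tag{22}$$

Thus the head moves by at least $(1-H/H_k)a_k$. Multiplying only the head by $q_k$ attains the value $H_{k+1}$. The level in problem (3) is therefore $H_{k+1}$.

Now let $x$ be any point allowed in problem (4). By Eq. (22), its head contributes no more to $v^Tx$ than the head of $x_{k+1}$ does. Its head moves by at least $\xi_k\bar\Delta_k$, so its tail moves by at most $\tau_k\bar\Delta_k$. By the Cauchy–Schwarz inequality, $x_{k+1}$ is the unique solution.

To smooth $G$, let $\pi_j$ be the probability vector proportional to $v_j/w_j$, and put

$$g_\beta(u)=\frac1\beta\log\sum_j\pi_je^{\beta w_ju[j]}.$$

Then $G+\beta^{-1}\log\min_j\pi_j\le g_\beta\le G$. By Jensen's inequality, $g_\beta(u)\ge v^Tu/\sum_j(v_j/w_j)$, with equality exactly when all $w_ju[j]$ coincide. This proves (i).

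The function $g_\beta$ is strictly convex on every line not parallel to $1/w$, and strictly monotone on the remaining lines. Its sublevel sets are thus strictly convex, so problem (4) has a unique solution. An exact model gives $\rho_k=1$.

Suppose inductively that $u_k\to x_k$. Uniform convergence gives $\ell_k\to H_{k+1}$, and every limit point of the bounded family $u_{k+1}$ is feasible for the limiting problem (4). That problem has a strictly feasible point, obtained by slightly decreasing every coordinate after the normal step. Here we use $\xi_k<1$. By convexity, strictly feasible points approximate $x_{k+1}$, and each of them is feasible for large $\beta$. Every limit point of $u_{k+1}$ is therefore optimal and equals $x_{k+1}$. □

A small mismatch turns this drift into a permanent loss.

**Lemma 5 (infeasible trap)** *Let $a_0,\dots,a_{N-1}$ be admissible, let $1\le J<N$, and put $D=\min_{J\le k\le N}r_k$. Suppose that*

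$$H_J>(3+48\bar\Delta_{J-1}/D)\,H_N. \tag{23}$$

*Then*

$$E(100H_N/D^2,\ R,\ 1)\ge H_N. \tag{24}$$

*The problem that shows this has $N+1$ inputs, a linear cost and one constraint. Every ratio $\rho_k$ equals one, and the iterates are constant for $k>N$.*

**Proof** Consider the run of Lemma 4. Write $g=g_\beta$ and $h=\ell_{N-1}$, and keep the notation $u_k,\ell_k$ for that run. Choose $\beta$ so large that:

- $H_N/2\le h\le100H_N/96$, and $g(u_k)>\ell_k\ge h$ for $k<N$;
- $\ell_k$ and $g(u_{k+1})$ are at least $(3+48\bar\Delta_k/D)h$ for $k<J$;
- $u_J,\dots,u_N$ and $h/w$ have norm greater than $D/2$, and $\|h/w-u_N\|\le\bar\Delta_N$.

Let $\omega$ be a smooth convex function with $\omega(t)=0$ exactly for $t\le-1$, and $\omega(t)=t$ for $t\ge1$. Define

$$M(x,y)=y+h\,\omega\Big(\frac{x-y}{h}\Big),\qquad \psi(u)=2h\Big[1-2\max\Big(1-\frac{4\|u\|^2}{D^2},0\Big)^3\Big].$$

Both partial derivatives of $M$ lie in $[0,1]$, and $M(x,y)=x$ when $x\ge y+h$. The function $\psi$ is $C^2$, equals $-2h$ at the origin, and equals $2h$ for $\|u\|\ge D/2$. Direct calculation gives $\psi\le2h$, $\|\nabla\psi\|\le48h/D$ and $\|\nabla^2\psi\|\le96h/D^2$.

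Let $\psi_k$ be the linearization of $\psi$ at the current iterate. Keep the exactly modeled cost $-v^Tu$, and take

$$g_p=M(g,\psi),\qquad g_{m,k}=M(g,\psi_k). \tag{25}$$

The model is convex because $\psi_k$ is affine and $\omega$ is convex and nondecreasing. Since $|g_p-g_{m,k}|\le|\psi-\psi_k|$, B2 holds with $\delta=100H_N/D^2$. Also $g_p(0)=0$ and $g_p(v)=g(v)\le1$, so B4 holds with $z=0$. We follow the new run from $v$ in three phases.

First let $k<J$. On the trust region, $\psi$ and $\psi_k$ are at most $(2+48\bar\Delta_k/D)h$. The model therefore equals $g$ wherever $g\ge\ell_k$, and is at most $\ell_k$ elsewhere in the trust region. Problems (3) and (4) have the same solutions as before. Plant and model both equal $g$ at $u_{k+1}$, so $\rho_k=1$.

Next let $J\le k<N$. Now $\psi_k\equiv2h$. The function $M(\cdot,2h)$ is constant on $(-\infty,h]$ and strictly increasing on $[h,\infty)$. Since $\ell_k\ge h$, the infeasibility constraint in problem (4) is again $g\le\ell_k$. The step is unchanged, and $\rho_k=1$ because $\psi(u_{k+1})=2h$.

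Finally, $g(u_N)\le h$, so the model infeasibility at $u_N$ has its minimum value $2h$. Problem (4) minimizes the cost over $\{g\le h\}$ within the trust region. By Lemma 4(i), the method moves to $h/w$, with ratio one, and stays there.

Every iterate has $c_p\ge2h\ge H_N$. The run does not depend on $\sigma_k$. Only finitely many steps are nonzero, so B3 holds for any sufficiently large penalty coefficient. □

**Remark 3: Origin of the model.** Equation (25) is an instance of output modifier adaptation [12]. The constraint $M(g(u),y)$ is known, the plant output is $y=\psi(u)$, and the nominal model $y=0$ is corrected to first order.

#### 4.2.4 | Bounds independent of the initial infeasibility

**Theorem 6 (role of the drift recursion)** *Let $\xi_k\in(0,1)$ be prescribed and let $R>0$.*

*(i) Suppose that $N=N^*(R)$ is finite, and put $L=\max_{k<N}\max(R_k,\bar\Delta_k)$. Under B1–B4,*

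$$\min_{k\le N}c_p(u_k)\le\frac{3\delta L^2}{(1-\eta_2)\min_{k<N}\xi_k}. \tag{26}$$

*(ii) If $N^*(R)=\infty$ and $R_k\to\infty$, then $E(\delta,R,c_0)\to\infty$ as $c_0\to\infty$, for every $\delta>0$.*

*(iii) Consider smooth convex plants in all dimensions, with an exact model and an optimum within distance $R$ of $u_0$. The supremum of the number of iterations needed to reach an optimum is exactly $N^*(R)$.*

**Proof** (i) Let $\varepsilon$ be the right-hand side of Eq. (26), and suppose that $c_p(u_k)>\varepsilon$ for all $k\le N$. By Lemma 3 and induction, $\Delta_k=\bar\Delta_k$ and $\xi_k\bar\Delta_k<r_k\le R_k$ for all $k<N$. At $k=N-1$ this contradicts Definition 2.

(ii) Fix $N\ge2$ and take $a_k=\xi_k\bar\Delta_k+\epsilon$. For small $\epsilon>0$ this sequence is admissible. As $\epsilon\to0$, we have $r_k\to R_k$ and $H_{N-1}/H_N\to\infty$. Lemma 5 therefore applies with $J=N-1$. By the scaling in Remark 2, $E(\delta,R,c_0)\ge\delta D^2/100$ for large $c_0$. Here $D$ is arbitrarily close to $\min(R_{N-1},R_N)$, which tends to infinity with $N$.

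(iii) Let $z$ be the optimum. Every ratio equals one, so $\Delta_k=\bar\Delta_k$. We show that Eq. (18) holds whenever $u_{k+1}$ is not optimal. If $\ell_k>0$, this is Lemma 1.

If $\ell_k=0$, all other points of the segment from $u_{k+1}$ to $z$ are feasible and cheaper than $u_{k+1}$. They must lie outside the trust region. Hence $\|s_k\|=\Delta_k$ and $s_k^T(z-u_{k+1})\ge0$. This gives $r_{k+1}^2\le r_k^2-\Delta_k^2$, which implies Eq. (18). As in (i), an optimum is reached within $N^*(R)$ iterations.

Conversely, for $1\le N<N^*(R)$ the sequence used in (ii) is admissible for small $\epsilon$. Lemma 4 gives a convex plant with optimum $0$ on which $u_0,\dots,u_N$ are all infeasible. □

**Theorem 7 (Algorithm 2)** *Let $R\ge\Delta_0$, and let $\Delta_{\max}$ be finite or infinite.*

*(i) Suppose that $0<\theta<1$ and B1–B4 hold. Then Algorithm 2 produces an iterate with $c_p(u_k)\le C\delta R^2$ within*

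$$N^*(R)\le C\big(1+\log(R/\Delta_0)+R^2/\Delta_{\max}^2\big)$$

*iterations. The constant $C$ depends only on $\theta$, $\gamma$ and $\eta_2$.*

*(ii) If Eq. (7) is used with $\theta=1$, then $E(\delta,R,c_0)\to\infty$ as $c_0\to\infty$, for every $\delta>0$.*

**Proof** (i) We have $\bar\Delta_k^2\le\gamma^2V_k$ and $\xi_k^2\ge1-\theta^2$. Whenever $R_k$ is defined,

$$R_k\le R+\sum_{j<k}\frac{V_{j+1}-V_j}{\sqrt{V_{j+1}}}\le R+2\sqrt{V_k}. \tag{27}$$

Put $U_k=R_k^2+V_k$. Squaring Eq. (10) after moving $\tau_k\bar\Delta_k$ to the left, and using $2R_{k+1}\sqrt{V_{k+1}}\le U_{k+1}$, we obtain

$$U_{k+1}=U_k+2\tau_k\bar\Delta_kR_{k+1}\le U_k+\theta\,\frac{\bar\Delta_k^2}{V_{k+1}}\,U_{k+1}.$$

Since $1-\theta x\ge(1-x)^\theta$ on $[0,1]$, the sequence $U_k/V_k^\theta$ is nonincreasing.

Let $K$ be the first index with $V_K\ge R^2$. Then $V_K\le(1+\gamma^2)R^2$. If $R_k$ is defined for some $k\ge K$, Eq. (27) gives $U_K\le10V_K$, and so

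$$V_k^{1-\theta}\le U_k/V_k^\theta\le10V_K^{1-\theta}.$$

Thus $V_k\le10^{1/(1-\theta)}(1+\gamma^2)R^2$ for all $k<N^*(R)$. Counting the capped and uncapped terms of $V_k$ separately gives the bound on $N^*(R)$. For these $k$, both $R_k$ and $\bar\Delta_k$ are $O(R)$, so Theorem 6(i) gives the infeasibility bound.

(ii) For $\theta=1$ we have $\xi_k^2=V_k/V_{k+1}$. Hence $\sqrt{V_k}>\xi_k\bar\Delta_k$ and

$$\sqrt{V_k-\xi_k^2\bar\Delta_k^2}+\tau_k\bar\Delta_k=\frac{V_k+\bar\Delta_k^2}{\sqrt{V_{k+1}}}=\sqrt{V_{k+1}}.$$

By monotonicity, $R_k\ge\sqrt{V_k}\to\infty$. Theorem 6(ii) applies. □

#### 4.2.5 | Constant composite-step parameter

In this subsection, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\xi$, $\gamma$ and $\eta_2$. Let $\Delta_{\rm ref}=\Delta_{\max}$ if the cap is finite, and $\Delta_{\rm ref}=\Delta_0$ otherwise.

**Theorem 8 (Algorithm 1)** *There is a constant $C_0=C_0(\xi,\gamma)\ge1$ such that the following holds for $R\ge C_0\Delta_{\rm ref}$ and $0<\delta R^2\le c_0$. Here $E=E(\delta,R,c_0)$ is the worst case under B1–B4.*

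*(a) If $\Delta_{\max}<\infty$, then $E\asymp c_0^{1-\xi}(\delta R^2)^\xi$.*

*(b) If $\Delta_{\max}=\infty$ and $\xi\gamma<1$, then $E\asymp c_0^{1-\alpha}(\delta R^2)^\alpha$, with $\alpha$ from Eq. (16).*

*(c) If $\Delta_{\max}=\infty$ and $\xi\gamma>1$, then $E\asymp\delta R^2$.*

*(d) If $\Delta_{\max}=\infty$ and $\xi\gamma=1$, then $E\to\infty$ as $c_0\to\infty$. However, $E\lesssim c_0^{1-\alpha'}(\delta R^2)^{\alpha'}$ for every $\alpha'\in(0,1)$, with a constant that also depends on $\alpha'$.*

**Proof** Put $\Lambda=3/(\xi(1-\eta_2))$. Except in the last paragraph, we scale so that $c_0=1$.

*Upper bound in (a).* Put $\varepsilon=2^{1-\xi}(\Lambda\delta R^2)^\xi$ and $L=R(2/\varepsilon)^{1/\nu}$. Since $1+2/\nu=1/\xi$, we have $\varepsilon=\Lambda\delta L^2$. Suppose that $c_p(u_k)>\varepsilon$ for all $k$. Then $\varepsilon<1$ and $L\ge R\ge\Delta_{\max}$.

If Lemma 3 applies at all iterations before $k$, Eqs. (19) and (15) give

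$$\frac\varepsilon2<\prod_{j<k}q_j,\qquad r_k\le R\prod_{j<k}q_j^{-1/\nu}\le L.$$

So it applies at iteration $k$ as well, and hence at every iteration. The radius never shrinks, so $q_k\le1-\xi\Delta_0/L$ for all $k$. The product tends to zero, a contradiction. Thus $E\le\varepsilon$.

*Upper bounds in (b)–(d).* Let $K$ be the largest index with $\bar\Delta_K\le R$. For an integer $j\ge1$, put

$$N=K+j,\qquad L_j=\frac{\gamma^{j+1}R}{\gamma-1},\qquad \varepsilon_j=\Lambda\delta L_j^2.$$

Summing step lengths gives $r_k\le R+\bar\Delta_k/(\gamma-1)$. Hence $\max(r_k,\Delta_k)\le L_j$ for $k\le N$, and $r_K\le\gamma R/(\gamma-1)$.

Suppose that $c_p(u_k)>\varepsilon_j$ for all $k\le N+1$. Lemma 3 applies for $k\le N$ and gives $r_N>\xi\bar\Delta_N>\xi\gamma^{j-1}R$. With $C_1=\log\big(\gamma^2/(\xi(\gamma-1))\big)$, Eq. (19) yields

$$\sum_{k=K}^{N-1}\Gamma(t_k)\ge j\log\gamma-C_1,\qquad \frac{\varepsilon_j}{2}<\exp\Big(-\sum_{k=K}^{N-1}t_k\Big). \tag{28}$$

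If $\xi\gamma>1$, the first inequality contradicts Eq. (15) once $j>C_1/\log(\xi\gamma)$. Thus $E\lesssim\delta R^2$, and Remark 2 completes (c).

If $\xi\gamma<1$, put $t_*=\log(1/q_*)$. Concavity gives

$$\Gamma(t)\le\log\gamma+\Gamma'(t_*)(t-t_*). \tag{29}$$

By Eq. (28), $\sum t_k\ge jt_*-C_1/\Gamma'(t_*)$. Hence $\varepsilon_j<C_2q_*^j$, where $C_2=2e^{C_1/\Gamma'(t_*)}$. Choose the least $j\ge1$ for which this inequality fails. Then $E\le\varepsilon_j$. Minimality and $\delta R^2\le1$ give $(\gamma^2/q_*)^j\lesssim1/(\delta R^2)$. Since $\gamma^2=(\gamma^2/q_*)^{1-\alpha}$,

$$E\lesssim\delta R^2\gamma^{2j}\lesssim(\delta R^2)^\alpha.$$

If $\xi\gamma=1$, then $\Gamma\le\log\gamma$, so Eq. (29) holds for every $t_*>0$. The same argument gives the exponent $t_*/(t_*+2\log\gamma)$, which takes every value in $(0,1)$.

*Lower bound in (a).* Put $\kappa=\sqrt{(1-\xi)/2}$, assume $R\ge2(\nu+1)\Delta_{\max}$, and choose $a_k=\kappa r_k$. Then $\tau b_k-\xi a_k=\kappa r_k$, and Eq. (20) becomes

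$$r_{k+1}^2=r_k^2+2\kappa r_k\bar\Delta_k+\bar\Delta_k^2,\qquad q_k=1-\nu\kappa\bar\Delta_k/r_k.$$

It follows that $\kappa\bar\Delta_k\le r_{k+1}-r_k\le\bar\Delta_k$, $r_{k+1}\le2r_k$, $r_k\to\infty$ and $q_k\ge1/2$. The sequence is admissible for every $N$. Moreover,

$$-\log q_k\le\frac{\nu\kappa\bar\Delta_k}{r_k-\nu\kappa\bar\Delta_k}\le\frac{\nu(r_{k+1}-r_k)}{r_{k+1}-R/2}\le\nu\log\frac{r_{k+1}-R/2}{r_k-R/2}.$$

Summing gives the first inequality below. The second follows from Eqs. (14) and (15):

$$H_N\ge\Big(\frac{R}{2r_N}\Big)^\nu,\qquad \frac{H_J}{H_N}\ge\Big(\frac{r_N}{r_J}\Big)^\nu\quad(J\le N). \tag{30}$$

Let $B=52^{1/\nu}$, and let $N_0$ be the first index with $r_{N_0}\ge2BR$. For $N\ge N_0$, let $J$ be the last index with $r_J\le r_N/B$. Then $1\le J<N$, $D=r_J>r_N/(2B)$, and $H_J\ge52H_N$. As $D\ge\Delta_{\max}$, Eq. (23) holds. With $\delta_N=400B^2H_N/r_N^2$, Lemma 5 and Eq. (30) give

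$$E(\delta_N,R,1)\ge H_N,\qquad \delta_NR^2\le1600B^2H_N^{1/\xi}.$$

We have $\delta_N\to0$ and $\delta_{N+1}\ge\delta_N/8$. Also $\delta_{N_0}R^2\gtrsim1$, because $r_{N_0}\le4BR$. Given $\delta\le R^{-2}$, the first $N\ge N_0$ with $\delta_N\le\delta$ therefore has $\delta_N\gtrsim\delta$. Monotonicity gives $E\gtrsim(\delta R^2)^\xi$.

*Lower bound in (b).* The matrix $Q(q_*)^TQ(q_*)$ has positive entries. So there is a positive vector $(\bar a,\bar b)^T$ whose length is multiplied by $\gamma$ under $Q(q_*)$. Normalize it by $\bar a=\xi/(1-q_*)$, and call its length $y$. Put $y'=\max(y,\bar a/\tau)$ and assume $R\ge y'\Delta_0$. Let $K$ now be the largest index with $y'\bar\Delta_K\le R$, and choose

$$a_k=\bar a\max(\bar\Delta_k,\bar\Delta_K).$$

For $k<K$, induction gives $a_k\le\tau R\le\tau r_k$. Hence $\tau b_k\ge\xi a_k$ and $r_{k+1}\ge r_k$. In particular, $r_K\ge y\bar\Delta_K$.

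For $k\ge K$ we have $q_k=q_*$. If $r_k\ge y\bar\Delta_k$, then $b_k\ge\bar b\bar\Delta_k$, and so $r_{k+1}\ge y\bar\Delta_{k+1}$. The sequence is thus admissible for every $N$. By the inequality $1-(1-q_*)x\ge q_*^x$ on $[0,1]$,

$$1\ge H_K=\prod_{i=1}^K\big(1-(1-q_*)\gamma^{-i}\big)\ge q_*^{1/(\gamma-1)}.$$

Fix an integer $i_0\ge1$ with $q_*^{-i_0}>3+48/y$. For $N>K+i_0$, take $J=N-i_0$. Then $D\ge y\bar\Delta_J$ and Eq. (23) holds. With $\delta_N=100H_N/(y\bar\Delta_J)^2$, Lemma 5 gives

$$E(\delta_N,R,1)\ge H_N\asymp q_*^{N-K},\qquad \delta_NR^2\asymp(q_*/\gamma^2)^{N-K}.$$

Since $(q_*/\gamma^2)^\alpha=q_*$, selecting $N$ as in (a) yields $E\gtrsim(\delta R^2)^\alpha$.

*Divergence in (d).* When $\xi\gamma=1$, Eq. (10) maps $\xi\bar\Delta_k/\tau$ to $\bar\Delta_k/\tau=\xi\bar\Delta_{k+1}/\tau$. If $R\ge\xi\Delta_0/\tau$, then $R_k\ge\xi\bar\Delta_k/\tau>\xi\bar\Delta_k$ for all $k$. Theorem 6(ii) applies. □

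### 4.3 | Relationship with the ball-proximal method

At $\xi_k=1$, Eq. (10) reduces to $R_{k+1}^2=R_k^2-\bar\Delta_k^2$. This is the distance estimate of [9, Theorem 8.1]. The supporting inequality (13) and the case $\ell_k=0$ of Theorem 6(iii) follow that analysis.

The tangential step destroys the monotonicity of the distance. The usual convergence proofs [6, Section 15.4] are unaffected, because they need only a sufficient decrease at each step. Under mismatch, however, the distance determines how badly the model can misjudge the feasible input.

## 5 | CASE STUDIES

We use $\gamma_2=2$ and $\eta_2=0.9$, as in [15]. The numbers below are evaluations of the formulas in Section 4, not simulation results.

### 5.1 | Composite-step parameter

The table lists the exponent of $\delta R^2/c_0$ in $E/c_0$ under the conditions of Theorem 8. A larger exponent is better.

| $\xi$ | 0.3 | 0.4 | 0.5 | 0.6 | 0.9 |
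|---|---|---|---|---|---|
| Capped radius | 0.3 | 0.4 | 0.5 | 0.6 | 0.9 |
| No cap | 0.352 | 0.5 | case (d) | 1 | 1 |

With $\xi=0.5$ and a cap, the worst case has the order of the geometric mean of $c_0$ and $\delta R^2$. Up to constants, each digit gained in infeasibility costs two digits of model accuracy. With Algorithm 2 it costs one.

### 5.2 | The critical tuning

Let $\xi=0.5$, $\Delta_0=1$ and $\Delta_{\max}=\infty$. Equation (10) has the solution $R_k=2^k/\sqrt3$. As $\epsilon\to0$ in Theorem 6(ii), we get $T_k=4^k$, and the starting point tends to

$$v=\Big(\tfrac12,\ \tfrac14,\ \dots,\ 2^{-N},\ 2^{-N}/\sqrt3\Big).$$

The feasible input $0$ lies inside the first trust region. In the limit, each normal step removes the leading nonzero coordinate, and the tangential step multiplies the remaining ones by four. The distance to $0$ doubles at every step. For sufficiently large $c_0$, a plant with $N+1$ inputs keeps the infeasibility above any level smaller than $4^{N-1}\delta/300$. With 17 inputs this exceeds $3\times10^6\,\delta$.

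Now take $\xi=0.6$, and allow the larger distance $R=1$. The recursion gives approximately $1,\ 1.6,\ 2.66,\ 4.34$, against normal radii $0.6,\ 1.2,\ 2.4,\ 4.8$. Hence $N^*=4$ and $L=8$. Under B1–B4, some iterate with $k\le4$ has $c_p(u_k)\le3200\,\delta$, for every dimension and every $c_0$.

## 6 | CONCLUSION

For convex model constraints and mismatch of bounded curvature, the composite-step parameter determines how close to feasibility the method is guaranteed to come. With a capped radius and a sufficiently distant start, the worst-case infeasibility of the best iterate has order $c_0^{1-\xi}(\delta R^2)^\xi$. Without a cap, the dependence on $c_0$ disappears exactly when $\xi\gamma_2>1$. Algorithm 2 removes it for any cap, and its condition $\theta<1$ cannot be relaxed to $\theta=1$.

The upper bounds concern the best iterate rather than the limit of the run. The worst-case plants use more inputs as $\delta R^2/c_0\to0$, and we have not determined the sharp bounds for a fixed number of inputs.
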